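# A short proof of the conditional-logical characterization of minimum cross-entropy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kern-Isberner characterized minimum cross-entropy (ME) as the only method of adapting a prior distribution to probabilistic conditionals that satisfies four postulates: conditional preservation, a functional concept, logical consistency and representation invariance. We give a short, self-contained proof in the original setting of finitely many binary variables and consistent rule sets whose forced zero probabilities are explicit.

The functional concept prescribes a product form for the posterior, with continuous weight functions. We determine these functions by comparing sets of at most two conditionals, all with the same antecedent. The comparison leads directly to Cauchy's equation and makes no use of logical consistency, which is therefore redundant. The limit clause of the functional concept is not needed for uniqueness either. For the converse we read it as an iterated limit, since ME itself violates it as a joint limit.

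*Keywords:* Minimum cross-entropy; Probabilistic conditionals; Representation invariance; Belief revision; Functional equations

## 1. Introduction

Uncertain knowledge is often stated in rules of the form "if A then B, with probability $x$". A set $\mathcal R$ of such conditionals rarely determines a distribution. An agent who holds a prior $P$ and learns $\mathcal R$ must therefore choose among many posteriors. The principle of minimum cross-entropy (ME) selects the one that diverges least from $P$, and it is natural to ask which requirements force this choice.

Kern-Isberner [6, Theorem 31] answered this question with four postulates (see also [5,7]). Informally, they are:

- (P1) *conditional preservation*: probabilities change only according to which conditionals are confirmed or refuted;
- (P2) *functional concept*: each conditional multiplies the prior by factors taken from two fixed continuous functions $F^+$ and $F^-$;
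- (P3) *logical consistency*: learning part of $\mathcal R$ beforehand does not affect the result;
- (P4) *representation invariance*: equivalent sets of conditionals give the same posterior.

Other characterizations of ME are due to Shore and Johnson [9], Paris and Vencovská [8], and Csiszár [3]. Recently, Trésor, van de Laar and de Vries [11] derived divergence minimization from invariance under reformulations of an inference problem, working with preorders on measures. These results rest on different hypotheses. The only earlier proof of Kern-Isberner's theorem that we know is her own.

That proof determines $F^\pm$ in four stages [6, Theorem 26, Propositions 27 and 28, Theorem 29]. First, (P3) is applied to a two-step adaptation to show that $F^-(x,\alpha)$ is multiplicative in $\alpha$. A Cauchy equation then gives $F^-(x,\alpha)=\alpha^{c(x)}$. Next, (P4) is applied to two sets of three conditionals, and their parameters are eliminated from coupled nonlinear equations to obtain a functional equation for $c$ in three variables. Finally, limit conditions reduce this to a second Cauchy equation.

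Our observation is that it suffices to use conditionals with *one common antecedent*. Their parameters can be read off from the prior, and a single comparison gives

$$F^-(x,\alpha)\,F^-(y,\alpha)=F^-(x+y,\alpha)\,F^-(y,1).$$

So $F^-$ is exponential in $x$, and negating a conclusion fixes the constants. There is no iterated adaptation, no nonlinear system to solve, and only one Cauchy equation. The argument also proves more: in the setting of [6], (P2) and (P4) alone force ME.

We take two ideas from [6]: testing the functions $F^\pm$ on small problems, and comparing a conditional with its negated form. The properties of the ME-distribution that we need are classical [2,10], and we include their proofs. No result of [6] is used.

Section 2 fixes the setting, Section 3 describes the ME-distribution, and Section 4 states the postulates, including the reading of the limits in (P2). Section 5 determines the weight functions, and Section 6 gives the main theorem. The proofs are collected in the Appendix.

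## 2. Probabilistic conditionals and product forms

Let $\mathcal V$ be a finite nonempty set of binary variables, with set of elementary events $\Omega$. We treat a propositional formula as the set of elementary events satisfying it. Juxtaposition denotes conjunction, and a bar denotes negation.

A distribution $Q$ satisfies the *conditional* $A\rightsquigarrow B[x]$, $x\in[0,1]$, if $Q(A)>0$ and $Q(AB)=xQ(A)$. It is a *model* of

$$\mathcal R=\{A_1\rightsquigarrow B_1[x_1],\dots,A_n\rightsquigarrow B_n[x_n]\}$$

if it satisfies every member. A conditional with $x\in\{0,1\}$ is called *certain*. It *excludes* the events in $A\overline B$ if $x=1$, and those in $AB$ if $x=0$.

For a prior $P$, let $M(P,\mathcal R)$ be the set of models of $\mathcal R$ that vanish wherever $P$ does. All of them vanish outside

$$S(P,\mathcal R)=\{\omega\in\Omega\mid P(\omega)>0\text{ and no member of }\mathcal R\text{ excludes }\omega\}.$$

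**Definition 1** (*Admissible problem*). The pair $(P,\mathcal R)$ is *admissible* if $\mathcal R$ has a model whose support is exactly $S(P,\mathcal R)$. An *adaptation operator* $*$ assigns to each admissible pair a distribution $P*\mathcal R\in M(P,\mathcal R)$.

Admissibility is the standing assumption of [6, Section 2]. There it is required that $M(P,\mathcal R)$ be nonempty and that each event in $S(P,\mathcal R)$ have positive probability under some member of $M(P,\mathcal R)$. Averaging such members gives the formulation above.

**Definition 2** (*Weight functions, $F$-adaptation*). *Weight functions* are two positive functions $F^+,F^-$ on $(0,1)\times(0,\infty)$ with $F^+(x,\alpha)=\alpha F^-(x,\alpha)$, together with boundary values

$$F^+(0,0)=F^-(1,\infty)=0,\qquad F^-(0,0),\ F^+(1,\infty)\in(0,\infty).$$

An *$F$-adaptation* of $P$ to $\mathcal R$ is a model of $\mathcal R$ of the form

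$$Q(\omega)=\alpha_0P(\omega)\prod_{i:\ \omega\in A_iB_i}F^+(x_i,\alpha_i)\prod_{i:\ \omega\in A_i\overline{B_i}}F^-(x_i,\alpha_i).\tag{1}$$

Here $\alpha_0>0$ normalizes $Q$. The *quotient* $\alpha_i$ is $0$ if $x_i=0$, is $\infty$ if $x_i=1$, and is a positive real number otherwise.

Any distribution of the form (1) has support $S(P,\mathcal R)$. For an admissible pair it therefore satisfies the certain conditionals automatically. It satisfies the others exactly when

$$\alpha_i=\frac{x_i}{1-x_i}\,\frac{T_i(A_i\overline{B_i})}{T_i(A_iB_i)}\qquad(0<x_i<1),\tag{2}$$

where $T_i(C)$ is the sum over $\omega\in C$ of the right side of (1), with $\alpha_0$ and the factor of the $i$th conditional omitted. Indeed, (2) is a rearrangement of $(1-x_i)Q(A_iB_i)=x_iQ(A_i\overline{B_i})$. Formulas (1) and (2) are (19) and (20) of [6].

## 3. The ME-distribution

The cross-entropy of $Q$ relative to $P$ is

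$$D(Q,P)=\sum_{\omega:\ Q(\omega)>0}Q(\omega)\log\frac{Q(\omega)}{P(\omega)}.$$

By Gibbs' inequality, $D(Q,P)\ge0$, with equality only for $Q=P$. The *ME weight functions* are

$$F^+(x,\alpha)=\alpha^{1-x},\qquad F^-(x,\alpha)=\alpha^{-x},\qquad F^-(0,0)=F^+(1,\infty)=1.\tag{3}$$

With these functions, (1) and (2) become formulas (3) and (4) of [6].

**Proposition 3.** *Let $(P,\mathcal R)$ be admissible, and let $F^\pm$ be given by (3).*

(i) *An $F$-adaptation of $P$ to $\mathcal R$ exists.*

(ii) *If $Q$ is any such $F$-adaptation, with normalizing factor $\alpha_0$, then*

$$D(Q',P)=D(Q',Q)+\log\alpha_0\qquad\text{for all }Q'\in M(P,\mathcal R).\tag{4}$$

*Hence $Q$ is the unique minimizer of $D(\cdot,P)$ on $M(P,\mathcal R)$.*

We denote this minimizer by $P*_{\mathrm e}\mathcal R$. Equation (4) is Csiszár's Pythagorean identity [2]; see [4] for a recent elementary account.

## 4. The four postulates

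The postulates of [6] concern an adaptation operator $*$ and range over admissible pairs.

**Postulate (P1): conditional preservation.** The posterior $Q=P*\mathcal R$ has support $S(P,\mathcal R)$. For a multi-set of elementary events of positive prior probability, the product of the ratios $Q(\omega)/P(\omega)$ depends only on its cardinality and on how many of its elements lie in each $A_iB_i$ and each $A_i\overline{B_i}$.

**Postulate (P2): functional concept.** There are weight functions $F^\pm$, independent of $P$ and $\mathcal R$, such that $P*\mathcal R$ is always an $F$-adaptation of $P$ to $\mathcal R$. They are continuous on $(0,1)\times(0,\infty)$, and their boundary values are their limits at $(0,0)$ and $(1,\infty)$.

**Postulate (P3): logical consistency.** If $(P,\mathcal R_1)$ and $(P,\mathcal R_1\cup\mathcal R_2)$ are admissible, then

$$(P*\mathcal R_1)*(\mathcal R_1\cup\mathcal R_2)=P*(\mathcal R_1\cup\mathcal R_2).$$

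**Postulate (P4): representation invariance.** If $\mathcal R$ and $\mathcal R'$ are probabilistically equivalent, that is, have the same models, then $P*\mathcal R=P*\mathcal R'$.

The product form (1) is part of (P2) in [6] as well. Its derivation from (P1) in [6, Theorem 11] motivates the postulate, but is not needed once (P2) is assumed.

**Remark 4** (*The limits in (P2)*). The limits cannot be unrestricted joint limits if ME is to satisfy (P2). Along $\alpha=e^{-c/x}$, $x\to0$, the function $\alpha^{-x}$ has the constant value $e^c$, for any $c>0$. We read them as iterated limits, first in $x$ and then in $\alpha$. The functions (3) then have the required limits. Our uniqueness proof uses no limit condition, so it is valid under either reading.

## 5. Representation invariance and the weight functions

A single conditional already shows what remains to be determined.

**Example 5.** Let $P$ be positive and $\mathcal R=\{A\rightsquigarrow B[x]\}$, where $0<x<1$ and $AB$, $A\overline B$, $\overline A$ are nonempty. By (2), the quotient is

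$$\alpha=\frac{x}{1-x}\,\frac{P(A\overline B)}{P(AB)},$$

whatever the weight functions are. The odds of $A\overline B$ against $\overline A$ are multiplied by $F^-(x,\alpha)$, and $\mathcal R$ places no restriction on this number. How to choose it is van Fraassen's Judy Benjamin problem [12]. Symmetry requirements on the choice are studied in [13].

Now divide $A$ into three parts. Giving the first two the conditional probabilities $x$ and $y$ is equivalent to giving their union $x+y$ and the second part $y$. In both descriptions the third part refutes both conditionals. Its odds against $\overline A$ are therefore multiplied by a product of two values of $F^-$, and (P4) says that the two products agree. This is the identity displayed in the Introduction, and it is the main step towards the following result.

**Theorem 6.** *Let $\mathcal V$ contain at least two variables. If an adaptation operator satisfies (P2) and (P4), then its weight functions are given by (3).*

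## 6. The main theorem

Theorem 6 identifies the weight functions, and Proposition 3 shows that they allow exactly one posterior.

**Theorem 7** (Main Theorem). *Let $*$ be an adaptation operator on the admissible pairs over a finite nonempty set of binary variables, and read the limits in (P2) as in Remark 4. The following are equivalent:*

(a) *$*$ satisfies (P1), (P2), (P3) and (P4);*

(b) *$*$ satisfies (P2) and (P4);*

(c) *$*$ is the ME-operator $*_{\mathrm e}$.*

*Moreover, for every admissible pair, the equations (2) with the weight functions (3) have a solution, and every solution yields $P*_{\mathrm e}\mathcal R$ when inserted into (1).*

The equivalence of (a) and (c), together with the last assertion, is Theorem 31 of [6]. Condition (b) is the strengthening.

## 7. Conclusion

Once the product form of (P2) is accepted, ME is forced by two elementary facts: conditional probabilities of disjoint conclusions add, and those of complementary conclusions sum to one. Consistency under repeated adaptation follows and need not be postulated. Of the regularity assumed in (P2), the uniqueness proof uses only the continuity of $F^-(x,\alpha)$ in $x\in(0,1)$ for each fixed $\alpha$.

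## Appendix A. Proofs

**Proof of Proposition 3.** Write $S=S(P,\mathcal R)$ and $f_i=\mathbf 1_{A_iB_i}-x_i\mathbf 1_{A_i}$. A distribution satisfies the $i$th conditional exactly when it gives $A_i$ positive probability and $f_i$ expectation zero. For a certain conditional, $f_i$ vanishes on $S$. With the functions (3), formula (1) says that $Q$ has support $S$ and

$$\log\frac QP=\log\alpha_0+\sum_{i:\ 0<x_i<1}f_i\log\alpha_i\qquad\text{on }S.\tag{A.1}$$

(i) The distributions on $S$ under which all $f_i$ have expectation zero form a compact convex set. By admissibility, it contains a model $Q_0$ that is positive on $S$. Let $Q$ minimize the continuous function $D(\cdot,P)$ on this set.

If $Q$ vanished somewhere on $S$, then $D((1-t)Q+tQ_0,P)$ would have right derivative $-\infty$ at $t=0$, because $t\log t$ does. This contradicts minimality. So $Q$ has the same support as $Q_0$, and is a model of $\mathcal R$.

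By the Lagrange condition for linear constraints, the gradient $1+\log(Q/P)$ is a linear combination on $S$ of the constant $1$ and the $f_i$. This is (A.1).

(ii) Every $Q'\in M(P,\mathcal R)$ is concentrated on $S$ and gives each $f_i$ expectation zero. Taking the expectation of (A.1) under $Q'$ yields $D(Q',P)-D(Q',Q)=\log\alpha_0$. The last claim follows from Gibbs' inequality. □

**Proof of Theorem 6.** Write $F=F^-$. Partition $\Omega$ into four nonempty cells $E_0,E_1,E_2,E_3$, and put

$$A=E_1\vee E_2\vee E_3,\qquad B=E_1\vee E_2.$$

Let $\alpha,x,y>0$ with $s=x+y<1$, and choose a positive prior with

$$P(E_1):P(E_2):P(E_3)=x:y:\alpha(1-s).$$

We adapt $P$ to the five rule sets in the table below. Each has a positive model, so each problem is admissible.

For each posterior $Q$, formula (1) shows that $Q/P$ is constant on every cell and equals $\alpha_0$ on $E_0$. Let $r_j$ be its value on $E_j$ divided by its value on $E_0$. Then $r_j$ depends only on $P$ and $Q$, and $F^+=\alpha F^-$ gives

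$$r_j=\prod_iF(x_i,\alpha_i)\prod_{i:\ E_j\subseteq B_i}\alpha_i\qquad(j=1,2,3).\tag{A.2}$$

In all five cases,

$$r_1=r_2=\alpha r_3.\tag{A.3}$$

Indeed, the first two sets both say that $Q(E_1):Q(E_2):Q(E_3)=x:y:(1-s)$. The last three all say that $Q(B):Q(E_3)=s:(1-s)$, and for them $r_1=r_2$ by (A.2).

Comparing (A.2) with (A.3) gives the quotients, and hence $r_3$:

| Rule set | Quotients | $r_3$ |
|---|---|---|
| $A\rightsquigarrow E_1[x],\ \ A\rightsquigarrow E_2[y]$ | $\alpha_1=r_1/r_3=\alpha,\ \ \alpha_2=r_2/r_3=\alpha$ | $F(x,\alpha)F(y,\alpha)$ |
| $A\rightsquigarrow B[s],\ \ A\rightsquigarrow E_2[y]$ | $\alpha_1=r_1/r_3=\alpha,\ \ \alpha_2=r_2/r_1=1$ | $F(s,\alpha)F(y,1)$ |
| $A\rightsquigarrow B[s]$ | $\alpha_1=r_1/r_3=\alpha$ | $F(s,\alpha)$ |
| $A\rightsquigarrow\overline B[1-s]$ | $\alpha_1=r_3/r_1=1/\alpha$ | $\alpha^{-1}F(1-s,1/\alpha)$ |
| $A\rightsquigarrow B[s],\ \ A\rightsquigarrow\overline B[1-s]$ | $\alpha_1=\alpha\beta,\ \ \alpha_2=\beta$ for some $\beta>0$ | $\beta F(s,\alpha\beta)F(1-s,\beta)$ |

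By (P4), the first two values of $r_3$ agree, and so do the last three.

*Rows 1 and 2.* For all $\alpha,x,y>0$ with $x+y<1$, we have

$$F(x,\alpha)F(y,\alpha)=F(x+y,\alpha)F(y,1).$$

Setting $\alpha=1$ shows that $F(\cdot,1)$ is a constant $\kappa>0$. For fixed $\alpha$, the function $g(x)=\log(F(x,\alpha)/\kappa)$ therefore satisfies Cauchy's equation $g(x+y)=g(x)+g(y)$. As usual (cf. [1]), $g(k/m)=k\,g(1/m)$ for integers $0<k<m$. Passing to common denominators shows that $g(x)/x$ is constant on the rationals in $(0,1)$, and hence on $(0,1)$ by continuity. Thus

$$F(x,\alpha)=\kappa\,h(\alpha)^x\qquad\text{for some }h(\alpha)>0.$$

*Rows 3 and 4.* These now give $h(\alpha)^s=\alpha^{-1}h(1/\alpha)^{1-s}$ for all $s\in(0,1)$. Letting $s\to1$ yields $h(\alpha)=1/\alpha$, so $F(x,\alpha)=\kappa\alpha^{-x}$.

*Rows 3 and 5.* These give

$$\kappa\alpha^{-s}=\kappa^2\beta\,(\alpha\beta)^{-s}\beta^{s-1}=\kappa^2\alpha^{-s},$$

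so $\kappa=1$. Hence $F^-(x,\alpha)=\alpha^{-x}$ and $F^+(x,\alpha)=\alpha^{1-x}$.

*Boundary values.* Take the last three rule sets with $s=1$, and any positive prior. They are still equivalent, and they are admissible because every distribution with support $\Omega\setminus E_3$ is a model. By (1), their values of $r_1$ are $F^+(1,\infty)$, $F^-(0,0)$ and $F^+(1,\infty)F^-(0,0)$. These three positive numbers agree by (P4), so they all equal $1$. □

**Proof of Theorem 7.** The last assertion is Proposition 3, since (2) states that (1) is a model of $\mathcal R$. The implication (a) ⇒ (b) is trivial.

(b) ⇒ (c). With at least two variables, Theorem 6 shows that $P*\mathcal R$ is an $F$-adaptation for the functions (3). It equals $P*_{\mathrm e}\mathcal R$ by Proposition 3(ii).

With a single variable $v$, a consistent set containing a conditional with $0<x<1$ has only one model, so the operators agree on it. All other sets involve only the boundary values of $F^\pm$. The last step of the preceding proof determines these, with $A=B=E_1=v$ and $E_0=\bar v$, and Proposition 3(ii) applies again.

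(c) ⇒ (a). Postulate (P2) holds by Proposition 3 and Remark 4. Postulate (P4) holds because equivalent rule sets give the same minimization problem.

For (P1), a distribution of the form (1) has support $S(P,\mathcal R)$. Consider a multi-set of $m$ events of positive prior probability, of which $k_i$ lie in $A_iB_i$ and $l_i$ in $A_i\overline{B_i}$. The product of $Q/P$ over it is

$$\alpha_0^m\prod_iF^+(x_i,\alpha_i)^{k_i}F^-(x_i,\alpha_i)^{l_i},$$

with $0^0=1$. This depends only on the stated counts.

For (P3), put $Q_1=P*_{\mathrm e}\mathcal R_1$ and $\mathcal R=\mathcal R_1\cup\mathcal R_2$. Since $Q_1$ has support $S(P,\mathcal R_1)$,

$$S(Q_1,\mathcal R)=S(P,\mathcal R),\qquad M(Q_1,\mathcal R)=M(P,\mathcal R)\subseteq M(P,\mathcal R_1).$$

In particular, $(Q_1,\mathcal R)$ is admissible. By (4) for $(P,\mathcal R_1)$, the functions $D(\cdot,P)$ and $D(\cdot,Q_1)$ differ by a constant on $M(P,\mathcal R)$. They have the same minimizer there, so $Q_1*_{\mathrm e}\mathcal R=P*_{\mathrm e}\mathcal R$. □
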